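# Calibrated Regression Without Regret From One Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

An online forecaster of a real-valued outcome should (1) be calibrated at every threshold and (2) be as accurate as a given baseline. The main theorem of Deshpande, Marx and Kuleshov states that both goals can be met, up to $\epsilon$, on adversarial data. We give a short, self-contained proof of this guarantee with the same constants. The forecaster shifts the baseline by a multiple of its own accumulated bias, and one telescoping inequality bounds both calibration error and regret. Some change of algorithm is necessary, because the theorem is false for the algorithm originally printed. We also prove the original formulation, which allows any calibration subroutine, after correcting its update rule.

## 1 Introduction

A model that predicts a distribution for tomorrow's demand assigns a probability to every event "demand is at most $z$". When the data drift, these probabilities may stop matching observed frequencies. Online recalibration aims to restore the match without giving up the model's accuracy.

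Deshpande, Marx and Kuleshov [1] posed this problem for outcomes in an interval of length $B$. Their Theorem 1 asserts that forecasts on a grid of resolution $N\ge 2B/\epsilon$ can be $\epsilon$-calibrated at every threshold, with regret at most $\epsilon$ in the continuous ranked probability score (CRPS). Their argument bins the baseline's probabilities and runs a calibrated subroutine in each bin. It then converts calibration into regret bounds and aggregates over the bins.

We prove the guarantee without these steps. Our forecaster keeps a vector $b_T$ of accumulated biases at each threshold and ensures, for a small constant $\eta$, that

$$\text{cumulative regret}+\eta\|b_T\|^2\le \eta T .$$

The second term is nonnegative, so the average regret is at most $\eta$. The first term is at least $-T$, so the bias is $O(\sqrt T)$. Rounding to the grid completes the proof.

Theorem 1 of [1] names a particular algorithm, and we show that this algorithm is not calibrated. The statement therefore cannot be proved verbatim. What we prove is its full conclusion, in the same setting and with the same constants, for algorithms that do achieve it.

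**Contributions.** Section 4 contains the new proof, whose only outside ingredient is Azuma's inequality. Section 5 gives the counterexample and proves the theorem for an arbitrary subroutine under a corrected update rule. As in [1], these forecasts need not be monotone in the threshold. Appendix A shows that monotonicity can be obtained as well.

## 2 Background

**Online forecasting.** A forecast is a Borel function $G:\mathbb R\to[0,1]$, where $G(z)$ is the probability announced for the event $y\le z$. Its accuracy is measured by

$$\ell_{\rm CRPS}(y,G)=\int_{\mathbb R}\big(G(z)-\mathbb I\{y\le z\}\big)^2\,dz .$$

**Online calibration.** Calibration against an adversary requires randomized forecasts [2]. We control the randomness with one standard fact.

**Fact 1.** *Let $(\mathcal H_t)$ be a filtration, and let $X_t\in[-1,1]$ be $\mathcal H_{t+1}$-measurable. Almost surely (a.s.), for all large $T$,*

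$$\Big|\sum_{t\le T}\big(X_t-\mathbb E[X_t\mid\mathcal H_t]\big)\Big|\le 4\sqrt{T\ln T}.$$

Azuma's inequality [3] bounds the probability of failure at $T$ by $2T^{-2}$, so this follows from the Borel–Cantelli lemma.

## 3 Online calibrated regression

We use the setting of [1]. In each round $t=1,2,\dots$:

1. A baseline announces a cumulative distribution function (CDF) $F_t$.
2. The recalibrator draws a uniform coin $U_t\in[0,1)$ and outputs a forecast $G_t$.
3. An outcome $y_t$ with $|y_t|<B/2$ is revealed.

The pair $(F_t,y_t)$ may depend arbitrarily on side information and earlier rounds, but not on the current coin. Formally, $U_t$ is independent of the $\sigma$-field $\mathcal H_t$ generated by the earlier rounds, $F_t$ and $y_t$.

Write $o_t(z)=\mathbb I\{y_t\le z\}$. The calibration error at $z$ and the average regret are

$$C_T(z)=\frac1T\sum_p\Big|\sum_{t\le T:\,G_t(z)=p}\big(o_t(z)-p\big)\Big|,$$

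$$\mathrm{Reg}_T=\frac1T\sum_{t\le T}\big(\ell_{\rm CRPS}(y_t,G_t)-\ell_{\rm CRPS}(y_t,F_t)\big).$$

The first formula is Equation (2) of [1] with its denominators cancelled.

**Definition 1.** The forecasts are *$\epsilon$-calibrated at $z$* if $C_T(z)\le\epsilon+o(1)$ a.s.

**Definition 2.** The forecasts are *$\epsilon$-recalibrated* if they are $\epsilon$-calibrated at every $z$ and $\limsup_T\mathrm{Reg}_T\le\epsilon$ a.s.

We take $B\ge1/2$, which can be arranged by enlarging the bound on the outcomes. The proof in [1] also needs this, to pass from $\epsilon/(2B)$-calibration to $\epsilon$-calibration.

Outside $\mathcal Y=[-B/2,B/2)$, the value of $o_t(z)$ is known in advance, and all our algorithms output it. Such thresholds have zero calibration error and contribute at most zero to the regret. It therefore suffices to consider $z\in\mathcal Y$.

## 4 An algorithm for online regression

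Fix an integer $N\ge1$. For $q\in[0,1]$, define $w(q)\in\mathbb R^{N+1}$ by

$$w_i(q)=\max\{0,\,1-|Nq-i|\},\qquad i=0,\dots,N.$$

This is the distribution of $\lfloor Nq+U\rfloor$ for a uniform $U\in[0,1)$. It is continuous in $q$, and its Euclidean norm is at most $1$.

> **Algorithm 1 (Recalibration by bias correction).** Set $\eta=1/N^2$. At each threshold $z\in\mathcal Y$, start from $b_0=0\in\mathbb R^{N+1}$. In round $t$:
>
> 1. Define $h_t(q)=F_t(z)+\eta\langle b_{t-1},w(q)\rangle-q$.
> 2. Let $q_t$ be the least $q\in[0,1]$ with $h_t(q)\le0$. If there is none, let $q_t=1$.
> 3. Output $G_t(z)=\lfloor Nq_t+U_t\rfloor/N$.
> 4. Observe $y_t$ and set $b_t=b_{t-1}+(o_t(z)-q_t)\,w(q_t)$.

Away from the endpoints, $q_t$ equals the baseline probability plus $\eta$ times the bias accumulated near $q_t$. The vector $b_t$ and the rounding come from Kakade and Foster [4], whose forecaster has no baseline.

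Any value $G_t(z)$ can be computed on demand by replaying the history at $z$. The output is Borel in $z$ by induction on $t$: for $a<1$, we have $q_t\le a$ exactly when the infimum of $h_t$ over the rationals in $[0,a]$ is at most $0$.

In the proofs we fix $z$ and abbreviate $f_t=F_t(z)$, $g_t=G_t(z)$ and $o_t=o_t(z)$. Note that $|g_t-q_t|\le 1/N$.

### 4.1 Regret and bias satisfy one inequality

**Lemma 1.** *For every $T$,*

$$\sum_{t\le T}\big[(q_t-o_t)^2-(f_t-o_t)^2\big]+\eta\|b_T\|^2\le\eta T.\tag{1}$$

*Proof.* If $h_t(q_t)<0$, then $q_t=0$ by continuity and minimality. If $h_t(q_t)>0$, then $q_t=1$. Hence $h_t(q_t)(o_t-q_t)\le0$ in all cases. Expanding squares gives

$$
\begin{aligned}
(q_t-o_t)^2-(f_t-o_t)^2&\le 2(f_t-q_t)(o_t-q_t),\\
\|b_t\|^2-\|b_{t-1}\|^2&\le 2\langle b_{t-1},w(q_t)\rangle(o_t-q_t)+1 .
\end{aligned}
$$

Add $\eta$ times the second line to the first. The right side becomes $2h_t(q_t)(o_t-q_t)+\eta\le\eta$. Summing over $t$ gives (1). ∎

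### 4.2 Bias correction produces calibrated forecasts

**Lemma 2.** *For every $z$, a.s. $C_T(z)\le 1/N+O\big(\sqrt{\ln T/T}\big)$, with a constant depending only on $N$.*

*Proof.* The sum in (1) is at least $-T$, so $\|b_T\|^2\le(1+1/\eta)T$. Let

$$\hat b_{T,i}=\sum_{t\le T}\mathbb I\{g_t=i/N\}\,(o_t-q_t).$$

Given $\mathcal H_t$, the $t$-th summand has mean $w_i(q_t)(o_t-q_t)$, and these means add up to $b_{T,i}$. By Fact 1, a.s. $|\hat b_{T,i}|\le\|b_T\|+4\sqrt{T\ln T}$ for all large $T$. Since $|g_t-q_t|\le1/N$,

$$C_T(z)\le\frac1N+\frac1T\sum_{i=0}^N|\hat b_{T,i}|=\frac1N+O\big(\sqrt{\ln T/T}\big).\qquad∎$$

### 4.3 Bias correction produces forecasts with low regret

**Lemma 3.** *For every $T$ and every outcome of the coins, $\mathrm{Reg}_T\le 2B/N$.*

*Proof.* Put $d=g_t-q_t$. Since $|d|\le 1/N\le1$, the cost of rounding is

$$(g_t-o_t)^2-(q_t-o_t)^2=2d(g_t-o_t)-d^2\le2|d|-d^2\le\frac2N-\frac1{N^2}.$$

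Sum over $t$, add (1), and discard $\eta\|b_T\|^2$. As $\eta=1/N^2$, we get

$$\frac1T\sum_{t\le T}\big[(g_t-o_t)^2-(f_t-o_t)^2\big]\le\frac2N .$$

Now integrate over $z\in\mathcal Y$. ∎

Together, the last two lemmas give the main result.

**Theorem 1.** *For every integer $N\ge 2B/\epsilon$, Algorithm 1 outputs $\epsilon$-recalibrated forecasts with values in $\{0,1/N,\dots,1\}$. More precisely, they are $\epsilon/(2B)$-calibrated at every threshold, and $\mathrm{Reg}_T\le\epsilon$ holds surely for every $T$.*

*Proof.* Apply Lemmas 2 and 3, using $1/N\le\epsilon/(2B)\le\epsilon$. ∎

## 5 Recalibration with a black-box subroutine

Theorem 1 needs no subroutine, whereas the statement in [1] is phrased in terms of one. This section treats that formulation and is independent of Section 4.

A *subroutine of resolution $N$* predicts a binary sequence. Its forecast lies in $\{0,1/N,\dots,1\}$ and is a Borel function of its earlier forecasts, the earlier outcomes and a fresh coin. It is *$\delta$-calibrated* if its calibration error is a.s. at most $\delta+o(1)$ against every opponent who cannot see the current coin.

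### 5.1 The original update rule is not calibrated

The algorithm of [1] splits $[0,1]$ into $M$ equal intervals $I_j$ and keeps one copy $S_j$ of the subroutine for each. It sets $G_t(z)$ to the output of $S_j$, where $F_t(z)\in I_j$. After every round, every $S_j$ receives the bit $\mathbb I\{F_t(y_t)\le j/M\}$. Theorem 1 of [1] claims that the result is $\epsilon$-recalibrated whenever the subroutine is $\epsilon/(2B)$-calibrated and $M=N\ge2B/\epsilon$.

**Proposition 1.** *For every subroutine and every $M$, there is a fixed sequence $(F_t,y_t)$ on which this algorithm is not $\epsilon$-recalibrated for any $\epsilon<1/4$.*

*Proof.* Let $a=B/4$, and choose CDFs $F^-$ and $F^+$ with $F^-(-a)=F^+(a)=1/2$. Let $y_t=0$ and $F_t=F^{\sigma_t}$, where the $\sigma_t$ are independent fair signs. Let $r_t$ be the output in round $t$ of the copy whose interval contains $1/2$. Since $o_t(-a)=0$ and $o_t(a)=1$,

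$$C_T(-a)+C_T(a)=\frac1T\sum_{t\le T}\big[G_t(-a)+1-G_t(a)\big]\ge\frac1T\sum_{t\le T}X_t,$$

where $X_t=r_t$ if $\sigma_t=-$, and $X_t=1-r_t$ if $\sigma_t=+$.

The copy has received no information about $\sigma_t$ when it outputs $r_t$. Thus $X_t$ has mean $1/2$ given $r_t$ and the earlier rounds. By Fact 1, a.s.

$$\liminf_T\big[C_T(-a)+C_T(a)\big]\ge1/2 .$$

By Fubini's theorem, there is a fixed sign sequence for which this holds a.s. over the algorithm's coins. For $\epsilon<1/4$, the forecasts then cannot be $\epsilon$-calibrated at both $-a$ and $a$. ∎

The gap is in Lemma 1 of [1]. The copy $S_j$ is calibrated over all rounds, but the lemma needs it to be calibrated over the subsequence $\{t:F_t(z)\in I_j\}$, which varies with $z$.

### 5.2 The corrected update rule works with any subroutine

Keep one copy $S_{z,j}$ for each threshold $z$ and each label $j$ in a fixed finite set. In round $t$, compute a label $j_t(z)$ measurably from $F_t$ and $z$. Let $G_t(z)$ be the output of $S_{z,j_t(z)}$ on the coin $U_t$, and pass $o_t(z)$ to that copy alone.

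This applies the method of Kuleshov and Ermon [5] at each threshold. In the analysis, the decomposition of squared error used in calibeating [6] replaces their internal-regret argument.

**Lemma 4.** *Let the subroutine be $\delta$-calibrated. Suppose that fixed Borel functions $c_j:\mathcal Y\to[0,1]$ satisfy*

$$\int_{\mathcal Y}|F_t(z)-c_{j_t(z)}(z)|\,dz\le\gamma B\quad\text{for all }t.$$

*Then the forecasts are $\delta$-calibrated at every $z$, and a.s. $\limsup_T\mathrm{Reg}_T\le B(\delta+2\gamma)$.*

*Proof.* Fix $z$ and group the rounds $t\le T$ by label $j$ and forecast $p$. Let a nonempty group have size $n_{jp}$ and mean outcome $\rho_{jp}$. Put

$$K_T(z)=\frac1T\sum_{j,p}n_{jp}\,|\rho_{jp}-p|\in[0,1].$$

Labels are chosen before the coin is drawn, so each copy faces an admissible opponent. The terms with label $j$ therefore sum to at most $\delta T_j+o(T)$ a.s., where $T_j$ is the number of calls to $S_{z,j}$. This also holds if $T_j$ stays bounded. By the triangle inequality, a.s.

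$$C_T(z)\le K_T(z)\le\delta+o(1).\tag{2}$$

Within one group, writing $c=c_j(z)$, we have

$$\sum_t\big[(p-o_t)^2-(c-o_t)^2\big]=n_{jp}\big[(p-\rho_{jp})^2-(c-\rho_{jp})^2\big]\le n_{jp}|\rho_{jp}-p| .$$

Also $(c-o_t)^2-(F_t(z)-o_t)^2\le2|F_t(z)-c|$. Summing and integrating gives

$$\mathrm{Reg}_T\le\int_{\mathcal Y}K_T(z)\,dz+2\gamma B.$$

By Fubini's theorem, a.s. (2) holds for almost every $z$. The reverse Fatou lemma then bounds the limit superior of the integral by $\delta B$. ∎

**Theorem 2.** *Take any $\epsilon/(2B)$-calibrated subroutine of resolution $N\ge2B/\epsilon$, and let $M=N$. Let $j_t(z)$ be the index of the interval $I_j$ containing $F_t(z)$. Then the corrected algorithm outputs $\epsilon$-recalibrated forecasts.*

*Proof.* Apply Lemma 4 with $c_j$ equal to the midpoint of $I_j$, $\gamma=1/(2N)$ and $\delta=\epsilon/(2B)\le\epsilon$. The regret bound is $\epsilon/2+B/N\le\epsilon$. ∎

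## 6 Discussion

**Comparison of proofs.** Table 1 lists the closest ways of obtaining calibration together with low regret. Section 4 uses no partition of the baseline, auxiliary learner or minimax theorem. Its regret bound holds surely at each threshold, so passing to the CRPS requires no exchange of limits.

*Table 1: Tools used to obtain calibration with low regret.*

| Work | Outcomes | Main tools |
|---|---|---|
| Deshpande et al. [1] | Real | Bins, calibrated subroutine, internal regret (see Section 5.1) |
| Kuleshov and Ermon [5] | Binary | Bins, calibrated subroutine, internal regret |
| Foster and Hart [6] | Finite-dimensional | Bins, online variance formula, minimax theorem |
| Okoroafor et al. [7], Hu et al. [8] | Binary | Approachability, halfspace oracle, online learners |
| Chen et al. [9] | Finite | Swap-regret reduction, two-expert algorithm |
| Marx et al. [10] | Compact space | Approachability for continuous payoffs, Ky Fan's inequality |
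| Section 4 | Real | A scalar root and one telescoping sum |

**Rates and cost.** Lemma 1 holds for every $\eta>0$, so one can trade regret for faster calibration by increasing $\eta$. We do not claim optimal rates; see [8] for the binary case. Our algorithms keep state at each threshold, or recompute it from the history, while the algorithm of [1] stores only $M$ subroutines.

## 7 Previous work & conclusion

Adversarial calibration is due to Foster and Vohra [2]. The closest ancestor of Algorithm 1 is the fixed-point forecaster of Kakade and Foster [4]. Choosing a forecast that makes the cross term of a potential nonpositive is the principle of defensive forecasting [11, 12].

Adding a cost to a quadratic potential with a fixed weight is the drift-plus-penalty method from queueing theory [13]. Hu, Tian and Yang [8] also treat calibration and regret asymmetrically. Additive online corrections to a baseline appear in work on gradient equilibrium [14] and multi-level quantile tracking [15], for other notions of calibration. Our contribution is to combine these ideas in inequality (1) and derive the guarantee of [1] from it.

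**Conclusion.** Calibration at every threshold and low CRPS regret both follow from one inequality. The black-box formulation also holds, once each subroutine is trained on exactly the events it is asked to predict.

## Appendix A: The forecasts can be made monotone

This extension is not needed for Theorems 1 and 2, and its convergence is much slower.

**Theorem 3.** *For every integer $N\ge2B/\epsilon$, some algorithm outputs $\epsilon$-recalibrated forecasts that are CDFs with values in $\{0,1/N,\dots,1\}$.*

We apply Lemma 4 to a subroutine that replays averages of past outcomes, as in [16–18]. The telescoping over scales comes from selective prediction [19, 20].

### A.1 Random windows are calibrated

Given binary outcomes $o_1,o_2,\dots$, set $o_m=0$ for $m\le0$. Let $a_l(s)$ be the average of $o_s,\dots,o_{s+2^l-1}$, and let $L=16N^2$.

On its $n$-th call, the *window subroutine* uses its coin to draw $l$ uniformly from $\{0,\dots,L-1\}$, and then $s$ uniformly from $\{n-2^l+1,\dots,n\}$. It computes $p_n=a_l(s-2^l)$, which involves only past outcomes. It outputs the multiple of $1/N$ nearest to $p_n$, rounding ties upward.

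**Lemma 5.** *The window subroutine is $1/N$-calibrated.*

*Proof.* Implied constants may depend on $L$. Put $d_l(s)=a_l(s)-a_l(s-2^l)$. The pair $(l,s)$ is drawn with probability $1/(L2^l)$ on each of the calls $s,\dots,s+2^l-1$. For each of the finitely many possible values $p$ of $p_n$, Fact 1 therefore gives a.s.

$$\sum_{n\le T}\mathbb I\{p_n=p\}(o_n-p)=\frac1L\sum_{l<L}\sum_{s=1}^T\mathbb I\{a_l(s-2^l)=p\}\,d_l(s)+o(T),$$

where windows crossing an end of $\{1,\dots,T\}$ contribute $O(1)$. Hence the $p_n$ have calibration error at most

$$\frac1{LT}\sum_{l<L}\sum_{s=1}^T|d_l(s)|+o(1).\tag{3}$$

The parallelogram identity gives

$$d_l(s)^2=2a_l(s)^2+2a_l(s-2^l)^2-4a_{l+1}(s-2^l)^2 .$$

With $E_l=\sum_{s=1}^Ta_l(s)^2\in[0,T]$, it follows that

$$\sum_{l<L}\sum_{s=1}^Td_l(s)^2=4\sum_{l<L}(E_l-E_{l+1})+O(1)\le4T+O(1).$$

By Cauchy–Schwarz, (3) is at most $2/\sqrt L+o(1)=1/(2N)+o(1)$. Rounding merges groups of rounds and moves each forecast by at most $1/(2N)$. It therefore adds at most $1/(2N)$ to the error. ∎

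### A.2 Proof of Theorem 3

Let $D=4N$ and $z_k=-B/2+kB/D$. Label round $t$, at every threshold, by the step function

$$c(z)=\lfloor DF_t(z_k)\rfloor/D\qquad\text{for }z\in[z_k,z_{k+1}),\quad 0\le k<D.$$

There are finitely many such labels, and each serves as its own function $c_j$ in Lemma 4. On $[z_k,z_{k+1})$ we have

$$0\le F_t-c\le1/D+F_t(z_{k+1})-F_t(z_k),$$

so $\int_{\mathcal Y}|F_t-c|\le2B/D=B/(2N)$. By Lemmas 4 and 5, the forecasts are $1/N$-calibrated at every threshold, and a.s. $\limsup_T\mathrm{Reg}_T\le2B/N\le\epsilon$.

All thresholds share the same labels and coins, so they select the same window of past rounds. On $\mathcal Y$, the forecast $G_t$ is thus a rounded average of functions $z\mapsto\mathbb I\{y_m\le z\}$ and zeros. This is a nondecreasing, right-continuous step function. Since $G_t$ equals $0$ to the left of $\mathcal Y$ and $1$ to its right, it is a CDF. ∎
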